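\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\truncexp}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The limits of time sampling in physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of time sampling in PINN}
\institute{}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINN) solve an evolution equation by minimizing its residual at sampled times. Exponential sampling laws are known to be optimal under certain models of the training. We ask how much can be gained by any law at all, when the resource is the width of a shallow ReLU network and the loss is minimized globally. We take a linear equation in $\R^3$ that the Euler method solves on $[0,T]$ in $O(T^2)$ steps. We prove that for every accurate network of width at most $ce^{T/2}$ there is a narrower, grossly wrong network whose residual is no larger at any time. Hence no sampling law avoids exponential width. The exponent is sharp: up to polynomial factors, the necessary width is $e^{T}$ for uniform sampling, $e^{2T/3}$ for the best exponential law and for the best monotone density, and $e^{T/2}$ for the best of all laws.
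\end{abstract}

\section{Introduction and literature review}

Physics-informed neural networks \cite{raissi} have become a common way to approximate solutions of differential equations. For an evolution equation
\[
u'(t)=\mathcal F(u(t)),\qquad u(0)=u_0,\qquad t\in[0,T],
\]
one chooses a probability law $\mu$ on $[0,T]$ and minimizes, among networks $U$ with $U(0)=u_0$, the loss
\begin{equation}\label{eq:loss}
L_\mu(U)=\int_{[0,T]}|w_U(t)|^2\,\mu(dt),\qquad w_U=U'-\mathcal F(U).
\end{equation}

The choice of $\mu$ matters. Flamant, Protopapas and Sondak \cite{flamant} used an exponentially decreasing weight, and Wang, Sankaran and Perdikaris \cite{causal} introduced adaptive decreasing weights under the name of causal training. Turinici \cite{turinici} asked which law is optimal. For $u'=\lambda u$, under the hypothesis that a residual $w$ has computational cost $\int w^{-2}$, he showed that the final error is smallest for the truncated exponential law of rate $4\lambda/3$. For the error integrated in time he found the density proportional to $(e^{-\lambda t}-e^{-\lambda T})^{4/3}$. In \cite{turinici2} he optimized the worst error at a given loss level and obtained the weight $\exp(-\int_0^t\lambda(s)ds)$, with $\lambda(s)$ a local Lyapunov exponent. Both analyses treat the residual as a free function, not as the output of a network of given size.

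Other works study failures of residual minimization. The closest to ours is by Rohrhofer, Posch, G\"o{\ss}nitzer and Geiger \cite{rohrhofer}. They observed numerically that a network which settles on an unstable equilibrium can have a smaller loss than one which follows the solution. We borrow this collapse mechanism. Doum\`eche, Biau and Boyer \cite{doumeche} proved that PINNs can overfit finitely many collocation points. Esteve-Yag\"ue, Tsai and Osher \cite{esteve} exhibited nonlinear equations for which minimizing sequences converge to a wrong limit. We are not aware of an earlier lower bound on the width that holds for all time sampling laws.

We answer three questions raised by \cite{turinici}:
\begin{itemize}
\item Can a well chosen law always make a PINN as economical as time stepping? No: on a linear equation, every law needs a width exponential in $T$.
\item How much can the best law gain? On this equation it reduces the width needed by uniform sampling to its square root, up to polynomial factors.
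\item Are truncated exponential laws optimal? They achieve the best exponent among monotone densities, but a law with atoms is exponentially better.
\end{itemize}
Section~\ref{sec:theory} contains the setting and the main proofs. Section~\ref{sec:examples} compares specific laws, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{Theoretical setting and results}\label{sec:theory}

We add a damped oscillator to the scalar equation of \cite{turinici}. The unknown is $u=(x,y)\in\R\times\mathbb C=\R^3$, with the Euclidean norm, and
\begin{equation}\label{eq:ode}
x'=x,\qquad y'=\beta y,\qquad \beta=-1+i,\qquad u(0)=(e^{-T},1).
\end{equation}
We also write this as $u'=Au$. The solution $u(t)=(e^{t-T},e^{\beta t})$ spirals towards the equilibrium and then leaves it. Each of its derivatives is bounded uniformly in $T$. The maximal Lyapunov exponent is $\lambda=1$.

Throughout, $T\ge10$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

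\subsection{Model for computational resources}

The resource is the width. Let $\Ncal_n$ be the set of networks
\[
U(t)=u(0)+a_0t+\sum_{j=1}^na_j\max(t-b_j,0),\qquad a_j\in\R^3,\quad b_j\in(0,T).
\]
These are the continuous piecewise affine functions $U=(X,Y)$ with the correct initial value and at most $n$ \emph{knots}, that is, changes of slope. Derivatives are taken from the right, and from the left at $T$. Thus the residual
\[
w_U=(w_X,w_Y)=(X'-X,\;Y'-\beta Y)
\]
is defined everywhere, and \eqref{eq:loss} makes sense for every Borel law $\mu$. We do not normalize $\mu$ when that is inconvenient. As in \cite[Appendix B]{turinici}, the error is
\[
\err(U)=\int_0^T|U(t)-u(t)|\,dt .
\]
For comparison, $\int_0^T|u|\le2$.

We grant the optimizer unlimited power. Following \cite{turinici}, ties are resolved in the least favorable way.

\begin{definition}
The pair $(\mu,n)$ is \emph{$\eps$-reliable} if, for some $\eta>0$, every $U\in\Ncal_n$ with $L_\mu(U)\le\inf_{\Ncal_n}L_\mu+\eta$ satisfies $\err(U)\le\eps$.
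\end{definition}

The law may depend on $T$, $n$, $\eps$ and on the exact solution.

\subsection{Step 1: a lower bound for all laws}

\begin{proposition}\label{prop:all}
There are absolute constants $\eps_0\in(0,1/2)$ and $c_0>0$ with the following property. Let $n\le c_0e^{T/2}$ and let $U\in\Ncal_n$ satisfy $\err(U)\le\eps_0$. Then there is $V\in\Ncal_{n-1}$ such that
\begin{equation}\label{eq:domination}
|w_V(t)|\le|w_U(t)|\qquad\text{for every }t\in[0,T],
\end{equation}
while $V=0$ on $[T-1,T]$ and $\err(V)\ge1/2$. Consequently, no pair $(\mu,n)$ with $n\le c_0e^{T/2}$ is $\eps_0$-reliable.
\end{proposition}

The idea is to delete each component where it is small: $X$ near time $0$ and $Y$ near time $T$. Deleting $Y$ creates less residual than $X$ had at the same place. The two deletions free all the late knots. A few of these are then used to improve $Y$ exactly where $X$ is deleted. We need four lemmas.

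Let $Z$ be one component and $\alpha\in\{1,\beta\}$ its rate, so that $w_Z=Z'-\alpha Z$. Suppose $Z$ is affine on $[a,a+\ell]$, with $\ell\le1/4$ and $Z(a+\ell)=zZ(a)$. For $0\le s<\ell$, a direct computation gives
\begin{equation}\label{eq:piece}
\begin{split}
w_Z(a+s)&=Z(a)\,\frac{1-\alpha s}{\ell}\,\bigl(z-g(s)\bigr),\\
g(s)&=1+\frac{\alpha\ell}{1-\alpha s}=e^{\alpha\ell}+O(\ell^2).
\end{split}
\end{equation}
To \emph{cut} $Z$ on $J=[a,b)$, where $|J|\le1$, means to keep it on $[0,a]$, set it to zero on $[b,T]$, and interpolate affinely on $J$. The new residual vanishes on $[b,T]$, and on $J$ its modulus is at most
\begin{equation}\label{eq:cut}
3|Z(a)|/|J|.
\end{equation}

An accurate network need not be exponentially small where the solution is. The first lemma lets us make it so without increasing the residual.

\begin{lemma}\label{lem:damp}
Let $Z$ be continuous on $[a,b]$ and affine on each piece of a partition with steps at most $\ell\le1/4$. There is a function $\widetilde Z$ of the same type on the same partition, real if $Z$ and $\alpha$ are real, such that $\widetilde Z(a)=Z(a)$, $|w_{\widetilde Z}|\le|w_Z|$ on $[a,b)$, and
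\[
|\widetilde Z(t)|\le C|Z(a)|\,e^{(\re\alpha+C\ell)(t-a)},\qquad t\in[a,b].
\]
\end{lemma}
\noindent{\bf Proof:}
We proceed from left to right, keeping $|\widetilde Z|\le|Z|$ at the nodes. If $\widetilde Z$ vanishes at a node, continue by zero. Otherwise take $z$ and $g$ from \eqref{eq:piece} for $Z$ on the next piece, of length $\ell'$. Give $\widetilde Z$ the ratio $\widetilde z$ obtained by projecting $z$ onto the closed disc of center $0$ and radius $\sup_s|g(s)|$.

Then $|\widetilde z|\le|z|$. Since the disc is convex and contains every $g(s)$, we also have $|\widetilde z-g(s)|\le|z-g(s)|$. By \eqref{eq:piece}, the residual does not increase. Finally $|\widetilde z|\le e^{(\re\alpha+C\ell)\ell'}$. Multiplying these ratios gives the bound at the nodes, and hence between them. \qed

\medskip
The next lemma improves $Y$ locally at no cost at later times. It is the reason for including a rotation in \eqref{eq:ode}.

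\begin{lemma}\label{lem:gain}
There are $c_1,c_2>0$ with the following property. Let $Y$ be continuous and piecewise affine on $[0,T]$. Suppose that on an interval $I$ of length $h\le1$ it is affine and $1/4\le|Y|\le2$. Then there are $J=[a,b)\subset I$ of length $c_1h$ and $\zeta\in\mathbb C$ with $|\zeta|\le1$ such that the continuous function $\widetilde Y$, equal to $Y$ on $[0,a]$, affine on $J$, and equal to $\zeta Y$ on $[b,T]$, satisfies
\[
|w_{\widetilde Y}|^2\le|w_Y|^2-c_2h^2\qquad\text{on }J.
\]
\end{lemma}
\noindent{\bf Proof:}
On $I$ put $\sigma=Y'/Y$, so that $|\sigma|\le16/h$. Let $\ell=c_1h$ with $c_1$ small. For $J=[a,a+\ell)\subset I$, the ratio in \eqref{eq:piece} is $z=1+\ell\sigma(a)$, and $|z-1|\le16c_1$. It suffices to find $J$ and $\widetilde z$ such that
\begin{equation}\label{eq:goal}
|\widetilde z|\le|z|,\qquad |z-g(s)|^2-|\widetilde z-g(s)|^2\ge c\ell^2h^2\quad(0\le s<\ell).
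\end{equation}
Indeed, we then take $\zeta=\widetilde z/z$ and use \eqref{eq:piece} with $|1-\beta s|\ge1$.

\emph{Case 1: $\re\sigma(a)\ge-1/2$ at some point $a$ of the first three quarters of $I$.} Start $J$ at that point and take $\widetilde z=z-\ell/4$. Then $|\widetilde z|\le|z|$ and $\re(z-g(s))\ge\ell/2-C\ell^2\ge\ell/4$. The difference in \eqref{eq:goal} equals
\[
\tfrac\ell2\re(z-g(s))-\tfrac{\ell^2}{16}\ge\tfrac{\ell^2}{16}.
\]

\emph{Case 2: $\re\sigma<-1/2$ on the first three quarters of $I$.} We have $\im\sigma=\im(Y'\overline Y)/|Y|^2$. The numerator is constant because $Y$ is affine, while $(\log|Y|^{-2})'=-2\re\sigma>1$ on these quarters. If $\im\sigma\ge1$ at the midpoint of the second quarter, then $\im\sigma\ge e^{h/8}\ge1+h/10$ on the third quarter. Otherwise $\im\sigma\le e^{-h/8}\le1-h/10$ on the first quarter. Place $J$ in the corresponding quarter.

The number $\theta=\int_J\im\sigma$ is an argument of $z$, with $|\theta|\le16c_1$ and $|\theta-\ell|\ge\ell h/10$. The argument $\varphi$ of $g(s)$ satisfies $|\varphi-\ell|\le C\ell^2\le\ell h/40$. Take $\widetilde z=|z|e^{i\ell}$. The difference in \eqref{eq:goal} is
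\[
2|z||g(s)|\bigl(\cos(\ell-\varphi)-\cos(\theta-\varphi)\bigr)
\ge\tfrac12\bigl(\cos\tfrac{\ell h}{40}-\cos\tfrac{3\ell h}{40}\bigr)\ge c\ell^2h^2 .
\]
This proves \eqref{eq:goal} in both cases. \qed

\medskip
We also need a lower bound on $w_X$. Let $X$ be affine on an interval of length $h\le1$, with midpoint $t_*$ and mean $\bar X$. Then $w_X(t)=(X'-\bar X)-X'(t-t_*)$. On one of the two outer quarters of the interval these two terms have the same sign, and there
\begin{equation}\label{eq:quarter}
|w_X|\ge|X'-\bar X|+|X'|h/4\ge h|\bar X|/4 .
\end{equation}

\begin{lemma}\label{lem:acc}
There are absolute constants $\eps_1\in(0,1/100)$ and $q_0\ge1$ such that every network $U$ with $\err(U)\le\eps_1$ has the following properties.
\begin{enumerate}
\item[(i)] If $U$ has $m$ knots in $(T-1,T)$, then $\err(U)\ge c(m+1)^{-3}$.
\item[(ii)] Let $q\ge q_0$ be an integer, and let $W\subset[0,T]$ be an interval with $1/2\le|W|\le1$ and at most $q$ interior knots. Then $W$ contains $q$ nonoverlapping intervals of length $|W|/(4q)$ on which $U$ is affine and $|U-u|\le1/100$.
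\item[(iii)] If in addition $W\subset[T-3,T]$, then $\int_W|w_X|^2\ge cq^{-2}$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof:}
(i) The function $X$ is affine on a subinterval of $[T-1,T]$ of length $h\ge1/(m+1)$. There the second difference of $x-X$ with step $h/3$ is at least $ch^2$. Integrating it over the middle third gives $\int|x-X|\ge ch^3$.

(ii) Split $W$ into $4q$ equal intervals. At most $q$ have an interior knot, and at most $q$ carry an error larger than $\eps_1/q$. On each of the others, $U$ is affine and the mean of $|U-u|$ is at most $8\eps_1$. The maximum modulus of an affine function is at most $C$ times its mean modulus, and $|u'|\le2$. Hence $|U-u|\le C(\eps_1+1/q)\le1/100$ there.

(iii) On these intervals $X\ge e^{-3}-1/100>0$. Square \eqref{eq:quarter}, integrate and sum. \qed

\medskip
The last lemma deletes $Y$ near the final time. Part (b) will be used in Section~\ref{sec:monotone}.

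\begin{lemma}\label{lem:end}
There are absolute constants $C_0,c_3,c_4>0$ with the following property. Let $U\in\Ncal_n$, with $n\ge q_0$ and $\err(U)\le\eps_1$, have $m$ knots in $(T-1,T)$ and $p$ knots in $(T-2,T-1)$. In each of the two cases below there is a continuous piecewise affine $\widehat Y$, equal to $Y$ on $[0,1]$ and to zero on $[T-1,T]$, that satisfies the stated inequality.
\begin{enumerate}
\item[(a)] If $p+1\le c_3e^{T/2}$, then $|w_{\widehat Y}|\le|w_U|$ everywhere.
\item[(b)] If $n\le c_4e^T$ and $\rho$ is a monotone density, then
\[
\int_1^{T-1}\rho|w_{\widehat Y}|^2\le\int_1^{T-1}\rho|w_U|^2 .
\]
\end{enumerate}
In both cases, the knots of $\widehat Y$ together with the knots of $U$ in $(0,1]$ form a set of at most $n-m+C_0$ points.
\end{lemma}
\noindent{\bf Proof:}
Given $4\le S\le T-5$, choose $a\in[T-4-S,T-3-S]$ with $|Y(a)|\le2$. This is possible because $\err(U)\le\eps_1$, and $a\ge1$. Add at most $CS^2$ nodes, including $a$, so that all pieces in $[a,T-1]$ have length at most $1/S$. Lemma~\ref{lem:damp} yields a function $Y_S$ on $[0,T-1]$, equal to $Y$ up to time $a$, such that
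\begin{equation}\label{eq:YS}
|w_{Y_S}|\le|w_Y|\ \text{ on }[0,T-1),\qquad |Y_S|\le Ce^{-S}\ \text{ on }[T-3,T-1].
\end{equation}

(a) The knots of $U$ split $[T-2,T-1]$ into pieces $I_1,\dots,I_{p+1}$, numbered from the right. Call $I_j$ long if
\[
|I_j|\ge\frac1{4j(j+1)}+\frac1{4(p+1)} .
\]
These thresholds sum to at most $1/2$, so the long pieces have total length at least $1/2$. On one of them, say $I_j$ of length $h$, the mean of $|U-u|$ is therefore at most $2\eps_1$. The mean of $X$ there is at least $e^{-2}-2\eps_1\ge1/10$. By \eqref{eq:quarter}, $|w_X|\ge h/40$ on a quarter $J$ of $I_j$.

Take $S=2\log(1/h)+C_1$ and let $\widehat Y$ be $Y_S$ cut on $J$. For a large absolute $C_1\ge4$, \eqref{eq:cut} and \eqref{eq:YS} give $|w_{\widehat Y}|\le h/40\le|w_X|$ on $J$. The requirement $S\le T-5$ follows from $h\ge1/(4(p+1))$ when $c_3$ is small. Before $J$ we use \eqref{eq:YS}, and after $J$ the residual is zero.

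We have added at most $CS^2+2$ knots and discarded $m+j-1$. Since $S\le2\log(4j(j+1))+C_1$, the quantity $CS^2+2-(j-1)$ is bounded above by an absolute constant.

(b) By (a), we may assume $p+1>c_3e^{T/2}$. Take $S=T-5$ and $\rho_*=\rho(T-5/2)$. On one half of $[T-3,T-2]$ we have $\rho\le\rho_*$, and on the other $\rho\ge\rho_*$. Cut $Y_S$ on the former half. This costs at most $C\rho_*e^{-2T}$. On the latter half, Lemma~\ref{lem:acc}(iii) gives $\int\rho|w_X|^2\ge c\rho_*n^{-2}$, which covers this cost if $c_4$ is small. We have added at most $CT^2$ knots and discarded at least $m+p$, and $CT^2-p$ is bounded above by an absolute constant. \qed

\medskip
By Lemma~\ref{lem:acc}(i), we can now fix $\eps_0\le\eps_1$ so that $\err(U)\le\eps_0$ implies
\begin{equation}\label{eq:m}
m\ge\max(q_0,\,2C_0+40).
\end{equation}

\noindent{\bf Proof of Proposition~\ref{prop:all}:}
Take $\widehat Y$ from Lemma~\ref{lem:end}(a), which applies when $c_0$ is small. Lemma~\ref{lem:acc}(ii), with $W=[0,1]$ and $q=n$, gives an interval of length $h=1/(4n)$ on which $\widehat Y=Y$ is affine and $1/4\le|Y|\le2$. Apply Lemma~\ref{lem:gain} to $\widehat Y$ on that interval, obtaining $J\subset[0,1)$ and $\widetilde Y$.

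Next add the nodes $1/4,1/2,3/4$ and apply Lemma~\ref{lem:damp} to $X$ on $[0,1]$. The resulting function is bounded by $Ce^{-T}$. Cut it on the same interval $J$ to obtain $\widetilde X$, and set $V=(\widetilde X,\widetilde Y)$.

Before $J$, neither component of the residual has increased. On $J$,
\[
|w_V|^2\le Ce^{-2T}h^{-2}+|w_Y|^2-c_2h^2\le|w_Y|^2,
\]
because $h^{-4}\le(4c_0)^4e^{2T}$ and $c_0$ is small. After $J$ we have $|w_V|=|\zeta||w_{\widehat Y}|\le|w_U|$. This proves \eqref{eq:domination}.

By \eqref{eq:m}, $V$ has at most $n-m+C_0+5<n$ knots. It vanishes on $[T-1,T]$. Since $\widetilde X=0$ on $[1,T]$, we have $\err(V)\ge1-e^{1-T}\ge1/2$.

Finally, if $(\mu,n)$ were $\eps_0$-reliable, we could apply the construction to a network with loss within $\eta$ of the infimum. Then $V$ would also be within $\eta$ of the infimum, a contradiction. \qed

\begin{remark}
The network $V$ does not depend on $\mu$. The result therefore covers weights chosen adaptively after seeing $U$, all $L^p$ losses, and any other loss that is nondecreasing in $|w_U(\cdot)|$. It does not rest on ties either. If $\mu$ charges every open interval, then $L_\mu(V)<L_\mu(U)$, because on $[T-1,T]$ the residual $w_V$ vanishes and $w_U$ does not vanish identically. For such a law and $n\le c_0e^{T/2}$, no global minimizer has error at most $\eps_0$.
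\end{remark}

\subsection{Step 2: a law with the optimal exponent}

\begin{proposition}\label{prop:comb}
For every $\eps\in(0,1]$ there is an $\eps$-reliable pair $(\mu,n)$ with $n\le C\eps^{-1}Te^{T/2}$.
\end{proposition}

The law has one heavy atom for each available affine piece. This forces the network either to be a classical collocation scheme or to vanish somewhere. A background density makes the second option too expensive.

\medskip
\noindent{\bf Proof:}
\emph{The law.} Let $K$ be a large absolute constant, on which $c$ and $C$ below do not depend. Put
\[
H=\frac{\eps}{KT},\qquad h(t)=H\min(1,e^{t-T/2}),\qquad n=\left\lceil\int_0^T\frac{dt}{h(t)}\right\rceil\le\frac{Ce^{T/2}}H .
\]
Choose $0=t_0<\dots<t_n=T$ so that $\int dt/h$ is the same on all gaps $G_j=(t_j,t_{j+1}]$. Their lengths $h_j$ are nondecreasing, at most $H$, and satisfy $h_j\asymp h(t_j)$. In particular,
\begin{equation}\label{eq:mesh}
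\sum_{i<j}h_i^2\le Th_j,\qquad n-j\le T/h_j .
\end{equation}
Set $N_j=|A^2u(t_j)|^2=x(t_j)^2+4|y(t_j)|^2$ and
\[
\mu=M\sum_{j=0}^n\delta_{t_j}+b(t)\,dt,\qquad b=\frac{12}{h_j^3N_j}\ \text{ on }G_j,
\]
where $M$ will be chosen last. Define $\pi_{1,j}=x(t_j)^2/N_j$ and $\pi_{2,j}=1-\pi_{1,j}$. Then $\pi_{2,j}$ decreases with $j$, and
\begin{equation}\label{eq:pi}
\pi_{1,j}=(1+4e^{2T-4t_j})^{-1}\asymp(h_j/H)^4 .
\end{equation}

\emph{Estimates on one gap.} For $U\in\Ncal_n$ and $\nu=1,2$ write
\begin{gather*}
\xi_{1,j}=\frac{X(t_j)}{x(t_j)},\qquad \xi_{2,j}=\frac{Y(t_j)}{y(t_j)},\qquad d_{\nu,j}=|\xi_{\nu,j+1}-\xi_{\nu,j}|,\\
L_j=\int_{G_j}b\,|w_U|^2\,dt,\qquad Q_{\nu,j}=\pi_{\nu,j}h_j^{-4}.
\end{gather*}
Since $(X/x)'=w_X/x$ and $(Y/y)'=w_Y/y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:anygap}
L_j\ge c\sum_\nu Q_{\nu,j}d_{\nu,j}^2 .
\end{equation}

Assume for the moment that $w_U$ vanishes at every atom. If $G_j$ has no knot, then $w_U$ is affine on $[t_j,t_{j+1}]$ with slope $-AU'$ and vanishes at both ends. Hence $U'=0$ there and $U(t_j)=0$.

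If $G_j$ has exactly one knot, at $t_j+s$, each component satisfies
\[
Z(t_j)(1+\alpha s)=Z(t_{j+1})\bigl(1-\alpha(h_j-s)\bigr).
\]
Its residual is $-\alpha^2Z(t_j)(t-t_j)$ before the knot and $-\alpha^2Z(t_{j+1})(t-t_{j+1})$ after it. Therefore
\begin{align}
\xi_{\nu,j+1}&=\xi_{\nu,j}\bigl(1+O(h_j^2)\bigr),\label{eq:step}\\
L_j&=\bigl(1+O(h_j)\bigr)\,\frac{4(s^3+(h_j-s)^3)}{h_j^3}\sum_\nu\pi_{\nu,j}|\xi_{\nu,j}|^2 .\label{eq:onegap}
\end{align}
The fraction is at least $1$, with equality at $s=h_j/2$.

Let $U^*$ be the network with knots at the midpoints of the gaps and zero residual at the atoms. By \eqref{eq:mesh}, \eqref{eq:step} and \eqref{eq:onegap},
\begin{equation}\label{eq:star}
L_\mu(U^*)\le\sum_j(1+CTh_j)=n+CT^2 .
\end{equation}
If a network $U$ has a knot in every gap, it has exactly one in each. Then \eqref{eq:step} gives $|U-u|\le CTH|u|$ on $[0,T]$, so $\err(U)\le\eps/2$ for large $K$.

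\emph{A gap without a knot is expensive.} Let $G_k$ be the first such gap and put $R=n-k$. Let $\Kcal$ be the set of $i<k$ for which $G_i$ has at least two knots. Counting knots gives $|\Kcal|\le R$. The number $\min(1,|\xi_{\nu,i}|)$ drops by at most $Ch_i^2$ across a gap with one knot, and by at most $d_{\nu,i}$ across any gap. Thus
\begin{equation}\label{eq:xi}
|\xi_{\nu,j}|\ge1-CTh_j-\sum_{i\in\Kcal,\,i<j}d_{\nu,i}\qquad(j\le k).
\end{equation}
Since $\xi_{\nu,k}=0$, it follows that $\sum_{i\in\Kcal}d_{\nu,i}\ge1/2$ for both values of $\nu$.

At least $n-2R$ gaps before $G_k$ have exactly one knot. On these use \eqref{eq:onegap}, \eqref{eq:xi} and $|\xi|^2\ge2|\xi|-1$. On the gaps indexed by $\Kcal$ use \eqref{eq:anygap}. With $P_{\nu,i}=\sum_{i<j<n}\pi_{\nu,j}$, we obtain
\[
L_\mu(U)\ge n-2R-CT^2+\sum_\nu\sum_{i\in\Kcal}\bigl(cQ_{\nu,i}d_{\nu,i}^2-2P_{\nu,i}d_{\nu,i}\bigr).
\]
By \eqref{eq:pi}, $Q_{1,i}\asymp H^{-4}$ and $P_{1,i}\le C\sum_jh_j/H=CT/H$. By \eqref{eq:mesh}, $P_{2,i}\le\pi_{2,i}T/h_i$. Since $TH\le1$, in both cases $P_{\nu,i}^2\le CQ_{\nu,i}$. Each term of the double sum is therefore at least $\frac c2Q_{\nu,i}d_{\nu,i}^2-C$.

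Take $\nu=2$ if $t_k\le T/2$, and $\nu=1$ otherwise. For this $\nu$ we have $Q_{\nu,i}\ge ch_k^{-4}$ for all $i<k$. Also $\sum_{i\in\Kcal}d_{\nu,i}^2\ge1/(4R)$. Using $R\le T/h_k$ and writing $\kappa=1/(Th_k)\ge K$, we get
\begin{equation}\label{eq:dead}
L_\mu(U)\ge n-CR-CT^2+\frac{c}{Rh_k^4}\ge n+T^2(c\kappa^3-C\kappa-C).
\end{equation}
For large $K$, this exceeds $L_\mu(U^*)+2$ by \eqref{eq:star}.

\emph{Choice of $M$.} We now drop the assumption on the residual at the atoms. Fix the grid and consider all $U\in\Ncal_n$ with $L_\mu(U)\le L_\mu(U^*)+1$, a bound that does not depend on $M$. These networks are uniformly bounded, by Duhamel's formula and $\min b>0$. Their residuals at the atoms tend to zero uniformly as $M\to\infty$.

On a gap without a knot, the same computation now gives $U(t_j)=o(1)$. On a gap with one knot, the two slopes are $AU(t_j)+o(1)$ and $AU(t_{j+1})+o(1)$, so \eqref{eq:step} and \eqref{eq:onegap} hold up to additive terms $o(1)$. Inequality \eqref{eq:anygap} is unchanged. The number of gaps is fixed, so \eqref{eq:dead} and the bound $\err(U)\le\eps/2$ also hold, in their respective cases, up to uniform terms $o(1)$. For large $M$, each of these networks thus has a knot in every gap and error at most $\eps$. The pair is reliable with $\eta=1$. \qed

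\subsection{Monotone densities and truncated exponential laws}\label{sec:monotone}

Let $\truncexp^{0,T,r}$ be the law on $[0,T]$ with density proportional to $e^{-rt}$.

\begin{proposition}\label{prop:mono}
Let $(\mu,n)$ be $\eps_0$-reliable. If $\mu$ has a monotone density, then $n\ge ce^{2T/3}$. If $\mu=\truncexp^{0,T,r}$ with $0\le r\le2$, then $n\ge ce^{(1-r/6)T}$.
\end{proposition}
\noindent{\bf Proof:}
We may assume $n\le c_4e^T$. Let $\rho$ be the density and let $U$ have loss within $\eta$ of the infimum. Then $\err(U)\le\eps_0$ and \eqref{eq:m} holds. Take $\widehat Y$ from Lemma~\ref{lem:end}(b). Put $\rho_*=\rho(1/2)$, and let $W_+$ and $W_-$ be the halves of $[0,1]$ on which $\rho\ge\rho_*$ and $\rho\le\rho_*$, respectively.

Lemma~\ref{lem:acc}(ii) provides $n$ intervals of length $1/(8n)$ in $W_+$. Apply Lemma~\ref{lem:gain} to $\widehat Y$ on $\lfloor m/8\rfloor$ of them, from right to left. Each application multiplies the later residual by a number of modulus at most one. The gains therefore add up, to at least $c\rho_*mn^{-3}$.

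Apply Lemma~\ref{lem:damp} to $X$ on $[0,1]$ as before, and cut the result on $W_-$. This costs at most $C\rho_*e^{-2T}$. The resulting network $V$ has at most $n-m+C_0+m/4+5\le n$ knots, and $\err(V)\ge1/2$. It vanishes on $[T-1,T]$, where Lemma~\ref{lem:acc}(iii) applies to $U$ with $q=m$. Altogether,
\[
L_\mu(U)-L_\mu(V)\ge c\rho_*mn^{-3}+cm^{-2}\inf_{[T-1,T]}\rho-C\rho_*e^{-2T}.
\]
Reliability forces the left side to be negative. Hence $\rho_*>0$ and $n^3\ge ce^{2T}$. For the exponential law we have $\inf\rho\ge\rho_*e^{-rT}$, so
\[
Ce^{-2T}\ge mn^{-3}+e^{-rT}m^{-2}\ge(mn^{-3})^{2/3}(e^{-rT}m^{-2})^{1/3}=e^{-rT/3}n^{-2}.
\]
This is the second claim. \qed

\medskip
Both exponents are attained, as the next result shows. Its proof is in the appendix.

\begin{proposition}\label{prop:exp}
Let $0\le r\le2$ and $\eps\in(0,1]$. The pair $(\truncexp^{0,T,r},n)$ is $\eps$-reliable for every $n\ge C\eps^{-1}T^2e^{(1-r/6)T}$.
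\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Comparison of sampling laws}

Fix $\eps\le\eps_0$. Propositions~\ref{prop:all}--\ref{prop:exp} determine the smallest $\eps$-reliable width for \eqref{eq:ode}, up to a factor $O(T^2)$:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l}
\hline
Sampling law & Width\\
\hline
uniform & $e^{T}$\\
exponential of rate $\lambda$, as in \cite{turinici2} with a constant exponent & $e^{5T/6}$\\
exponential of rate $4\lambda/3$, as in \cite{turinici} & $e^{7T/9}$\\
best exponential law, or best monotone density & $e^{2T/3}$\\
best of all laws & $e^{T/2}$\\
\hline
\end{tabular}
\end{center}
The lower bound for monotone densities covers every real rate $r$. It also covers the density of \cite[Appendix B]{turinici} and the causal weights of \cite{causal}, frozen at any stage of training.

\subsection{Methods of polynomial size}

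The obstruction is not one of approximation. The Euler polygon with $n\ge T^2$ equal steps belongs to $\Ncal_n$. Each step has relative error $O(T^2/n^2)$ in each component, so its total error is $O(T^2/n)$.

Residual minimization also succeeds if the two modes receive different weights. Consider the loss
\[
\widetilde L(U)=\int_0^T\bigl(e^{2(T-t)}|w_X|^2+e^{2t}|w_Y|^2\bigr)dt .
\]
For $n\ge T$, the interpolant of $u$ on a uniform grid has $\widetilde L\le CT^3/n^2$. By Cauchy--Schwarz, every network satisfies $|X/x-1|^2+|Y/y-1|^2\le T\widetilde L(U)$. A width $CT^2/\eps$ is therefore enough for this loss. The exponential cost comes from giving both modes the same weight at each time, which is what time sampling does.

\section{Discussion and conclusion}\label{sec:discussion}

Time sampling has two effects on a network of fixed size. It protects early times, whose errors are amplified, and it decides where the neurons go. For equation \eqref{eq:ode} these two effects conflict, and no law reconciles them below width $ce^{T/2}$. Truncated exponential laws improve the exponent from $1$ to $2/3$. Other laws improve it to $1/2$, and none goes further. This does not contradict \cite{turinici}, which treats a scalar equation under a different model of resources.

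The results have limitations. They concern global minimization over shallow ReLU networks. They do not cover deep or smooth architectures, nor an optimizer that stops at an accurate network which is not a minimizer. Accuracy is measured along the trajectory, and we prove no lower bound when it is required only at time $T$. The law of Proposition~\ref{prop:comb} is tuned to one width and uses the size of the solution, so it establishes sharpness but is not a practical algorithm. Finally, at fixed accuracy a factor $T$ separates Propositions~\ref{prop:all} and~\ref{prop:comb}.

\appendix
\section{Appendix: upper bound for truncated exponential laws}

We prove Proposition~\ref{prop:exp} by redistributing knots, a standard device in free-knot approximation. We use the following consequence of \eqref{eq:piece}: if $v'=\alpha v$, the interpolant of $v$ on a grid with steps at most $h\le1/4$ has residual at most $Ch|v|$ pointwise.

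Put $\rho(t)=e^{-rt}$ and $L(U)=\int\rho|w_U|^2$. Let $K$ be a large absolute constant, on which $C$ below does not depend, and let
\[
n\ge16K\eps^{-1}T^2e^{(1-r/6)T},\qquad q=\lceil K\eps^{-1}T^2e^{(1-r/2)T}\rceil,\qquad h=T/q .
\]
Then $q+1\le n/4$ and $h\le\eps/K$. Let $U\in\Ncal_n$ have loss within $\eta$ of the infimum, with $\eta$ small. Comparison with the interpolant of $u$ gives $L(U)\le CT^2/n^2$. Since $r\le2$, Duhamel's formula gives $|U(t)-u(t)|\le e^t\sqrt{TL(U)}$. Hence $\rho|U|^2\le C$ on $[0,T]$.

\emph{Removing knots.} After adding redundant nodes, we may assume that $U$ has $n+1$ pieces. Group them into at least $n/2$ disjoint pairs of adjacent pieces. At most $n/8$ pairs have length above $8T/n$, and at most $n/8$ carry loss above $8L(U)/n$. So at least $n/4$ pairs satisfy both bounds.

On the union $I$ of such a pair, replace $U$ by its chord $\bar U$. Writing $\langle\cdot\rangle$ for the mean over $I$, we have
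\[
w_{\bar U}=\langle w_U\rangle+A(\langle U\rangle-\bar U),\qquad |\langle U\rangle-\bar U|\le\int_I|U'| .
\]
Thus $|w_{\bar U}|\le C\langle|w_U|\rangle+C|I|\sup_I|U|$. The weight varies by a bounded factor on $I$, so the new loss on $I$ is at most $CL(U)/n+C|I|^3\le CT^3/n^3$.

\emph{A competitor.} Fix $s\in[0,T]$. Remove $q$ nodes in this way, avoiding the pair, if any, that has $s$ in its interior. Insert $s$ and the interior nodes of the uniform grid of step $h$. On this new grid, replace $X$ by the interpolant of $x$, and replace $Y$ on $[s,T]$ by the interpolant of $e^{\beta(t-s)}Y(s)$. The result belongs to $\Ncal_n$. Comparing its loss with that of $U$ gives
\begin{equation}\label{eq:compare}
\int_0^T\rho|w_X|^2+\int_s^T\rho|w_Y|^2\le Ch^2e^{-rs}|Y(s)|^2\,\mathbf 1_{s<T}+\gamma,
\end{equation}
where, for small $\eta$,
\[
\gamma=\eta+CqT^3n^{-3}+CT^3q^{-2}e^{-rT}\le C(\eps/K)^2e^{-2T}/T .
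\]

\emph{The error.} Taking $s=T$ in \eqref{eq:compare} yields
\[
|X(t)-x(t)|\le e^t\sqrt{T\gamma}\le C(\eps/K)e^{t-T}.
\]
For $s\le t\le\min(s+1,T)$, Duhamel's formula and \eqref{eq:compare} yield
\[
|Y(t)-e^{\beta(t-s)}Y(s)|\le Ch|Y(s)|+Ce^s\sqrt\gamma .
\]
Hence $D=|Y-y|$ satisfies $D(0)=0$ and
\[
D(t)\le(e^{s-t}+Ch)D(s)+C(\eps/K)(e^{-s}+e^{s-T}).
\]
For large $K$ we have $e^{-1}+Ch\le1/2$. Taking $t=s+1$ and summing over integers $s$ gives $\sum_sD(s)\le C\eps/K$. The same inequality then gives $\int_0^TD\le C\eps/K$. Therefore $\err(U)\le C\eps/K\le\eps$. \qed

\end{document}
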